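# Directed Steiner Trees and Dense Bipartite Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the directed Steiner tree problem we are given an $n$-vertex digraph $G$ with nonnegative edge weights, a root $r$ and a set $S$ of $k$ terminals, and we seek a lightest out-branching from $r$ that contains $S$. Zosin and Khuller showed that the flow LP rounds well when the non-terminals induce a shallow rooted tree, and that it has gap $\Omega(\sqrt k)$ on an example built around a dense bipartite graph. We show that dense bipartite minors are the only source of gaps polynomial in $n$.

Let $\delta\ge2$ bound the ratio of edges to vertices in the one-way bipartite minors of $G-S-r$. We prove that the integrality gap is at most $2^{O(\sqrt{\log n\,\log(\delta\log n)})}$ and can be $2^{\Omega(\sqrt{\log n\,\log\delta})}$. Conversely, every digraph that has such a minor with ratio $\delta$ carries an instance with gap $\delta^{\Omega(1)}$, once pendant edges are attached. The lower bound $2^{\Omega(\sqrt{\log n})}$ already holds when $G-S$ has treewidth two. This gives a negative answer to a question of Chekuri et al. on the LP for planar directed group Steiner trees. We also give a randomized polynomial time $(\delta\log n)^{O(1)}$-approximation algorithm. The upper bounds place no restriction on the edges at the root or the terminals.

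## 1 Introduction

An instance of the directed Steiner tree problem consists of a digraph $G=(V,E)$ with nonnegative weights $w$, a root $r$, and a set $S$ of terminals reachable from $r$. We want an out-branching (a *tree*) of minimum weight that is rooted at $r$ and contains $S$. We write $n=|V|$ and $k=|S|$. The *flow LP* minimizes $\sum_e w(e)x_e$ over capacities $x$ that support a unit flow from $r$ to each terminal separately.

The problem has a polynomial time $O(k^\epsilon)$-approximation for each fixed $\epsilon>0$ [3]. Hajiaghayi and Yun [11] recently showed that a deterministic polynomial time algorithm with an effectively subpolynomial ratio would imply FPT $=$ W[1]. The integrality gap of the flow LP is $\Omega(\sqrt k)$, by Zosin and Khuller [20], and $n^{\Omega(1)}$, by Li and Laekhanukit [17].

Good guarantees therefore need structure. Zosin and Khuller looked for it among the non-terminals, and rounded the LP when these induce a rooted tree. The gap is $O(\log k)$ when they form an independent set [8]. For planar digraphs, Friggstad and Mousavi [9] gave an $O(\log k)$-approximation. Chekuri, Jain, Kulkarni, Zheng and Zhu [5] gave a poly-log approximation for planar directed *group* Steiner trees, that is, for the case where the terminals are sinks and only $G-S$ is planar. They asked whether the LP has a poly-log gap in this case, and expected that it does. For undirected graphs with vertex weights and an excluded minor, Belgi and Nutov [1] give a poly-log approximation for group Steiner trees.

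We ask which subgraphs on the non-terminals make the LP fail. Call $H=G-S-r$ the *Steiner subgraph*.

**DEFINITION 1.1.** A *one-way minor* of a digraph $H$ is a collection of disjoint nonempty vertex sets, divided into *out-sets* and *in-sets*. Each out-set is spanned by an out-branching and each in-set by an in-branching. A *link* is a pair (out-set, in-set) with an edge from the first set to the second. Let $\delta(H)$ be the least integer $\delta\ge2$ such that every one-way minor has at most $\delta$ times as many links as sets.

These are bipartite directed minors of the kind studied by Kreutzer and Tazari [16]. Independent sets, forests and planar digraphs have $\delta=2$. If the underlying undirected graph has no $K_h$ minor, then $\delta=O(h\sqrt{\log h})$ [18]. Bounded $\delta$ is much weaker than excluding an undirected minor. For example, subdivide each edge of any graph and direct both halves toward the new vertex; the result has $\delta=2$.

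Our results, for $\delta=\delta(H)$, are as follows.

1. The gap of the flow LP is at most $2^{O(\sqrt{\log n\log(\delta\log n)})}$ (Theorem 4.3), and it can be $2^{\Omega(\sqrt{\log n\log\delta})}$ (Theorem 5.1). The exponents agree up to a constant factor when $\delta\ge\log n$, and up to a factor $O(\sqrt{\log\log n})$ always.
2. The gap can be $2^{\Omega(\sqrt{\log n})}$ when the terminals are sinks and $G-S$ is acyclic with treewidth two, and hence planar (Theorem 5.1). So the question of [5] has a negative answer.
3. For a digraph $H$, let $H^+$ be obtained by adding an edge from each vertex to a new private vertex. For every $H$, some instance with Steiner subgraph $H^+$ has gap $\Omega(\delta(H)^c)$, where $c>0$ is an absolute constant (Theorem 5.2). Thus, for a class of Steiner subgraphs closed under $H\mapsto H^+$, the gap is $n^{o(1)}$ if and only if $\delta(H)=|V(H)|^{o(1)}$ on the class.
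4. A randomized polynomial time algorithm achieves ratio $(\delta\log n)^{O(1)}$ (Theorem 4.3). The exponents in its running time and its ratio are absolute constants.

Both upper bounds use a substitute for the planar dipath separators of Thorup [19]. Given a suitable family of paths, we find *hubs*, each made of a few of the paths. Almost every path is assigned to a hub that it meets, and the paths through any one vertex are assigned to few hubs. In planar digraphs such assignments come from separators; see Chekuri and Jain [4]. Path decompositions under an excluded undirected minor appear in [21]. We use only Definition 1.1. With the hubs we unfold the digraph into a tree of polynomial size, to which the algorithm of [20] applies.

Logarithms are to base 2, and logarithmic factors are taken to be at least 1.

## 2 Reduction to Low Density Trees

A *group instance* is a weighted digraph with a root and at most $k$ sets of non-root vertices, called groups. The *density* of a tree from the root is its weight divided by the number of groups it meets.

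A *fractional solution* consists of capacities $x$ and, for each group, a flow from the root to that group which by itself respects $x$. Its density is $\sum_e w(e)x_e$ divided by the total value of the flows. The minimum fractional density is the value of the unit-flow LP of [20]. We always decompose flows into polynomially many simple paths.

**THEOREM 2.1** ([20, Theorems 3.1 and 3.2]; see also [10]). *If the digraph of a group instance is an out-tree of depth $D\ge1$ from the root, then a subtree of density $O(D)$ times the minimum fractional density can be found in polynomial time.*

When terminals are sinks, the usual greedy argument reduces the Steiner tree problem to finding low density trees. Terminals with outgoing edges need an extra step. We merge components in the manner of Klein and Ravi [15].

**LEMMA 2.1.** *Let $\alpha\ge1$. Suppose that in every group instance with at most $n$ vertices and $\delta\le\delta(H)+1$ we can find a tree whose density is at most $\alpha$ times the minimum fractional density. Then we can find a Steiner tree in $G$ of weight $O(\alpha\log k)$ times the value of the flow LP. The same holds with the minimum density of a tree and the optimal Steiner tree weight in place of the two fractional values.*

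*Proof.* We may assume that the LP value (in the second case, the optimum) is positive. It lies between the largest distance from $r$ to a terminal and $k$ times that distance, so we can guess an upper bound $C$ on it that is tight within a factor 2. Fix capacities and unit flows of cost at most $C$. In the second case take them from an optimal tree.

We maintain a set $Y\subseteq S$ of *leaders*, initially $S$, such that every terminal is reachable from $Y\cup\{r\}$ by the edges bought so far. Suppose we buy paths from a vertex $s\in S\cup\{r\}$ to $j$ leaders. Since $s$ is itself reachable from $r$ or from some leader, at least $j-1$ of these leaders can be removed from $Y$.

Put $\Delta=2\alpha C/|Y|$. It suffices to remove some leaders at a cost of at most $4\Delta$ each, since the total is then $O(\alpha C\log k)$.

Call a vertex *near* if its distance from $S\cup\{r\}$ is at most $\Delta$, and *far* otherwise. If $r$ reaches a leader within distance $\Delta$, buy that path. If a near vertex reaches two leaders within distance $\Delta$, we remove one leader at cost at most $3\Delta$. Assume that neither case holds.

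Form a group instance by identifying $S\cup\{r\}$ into a single root and deleting the edges entering it. Adding one vertex to $H$ raises $\delta$ by at most 1, because the set containing that vertex has at most one link to each other set. The group of a leader $y$ consists of the far vertices that reach $y$ within distance $\Delta$.

Every flow path to $y$ has weight more than $\Delta$. Consider its longest suffix of weight at most $\Delta$. Suppose all vertices of this suffix are near. The suffix together with the preceding edge has weight more than $\Delta$, and each of these edges ends at a near vertex that reaches $y$ within distance $\Delta$. No edge has this property for two leaders. Hence such paths carry total flow at most $C/\Delta\le|Y|/2$.

Every other flow path to $y$ visits the group of $y$. Keep the part that ends at this visit and starts at the last preceding vertex of $S\cup\{r\}$. These parts form a solution of the group instance with density at most $2C/|Y|$. In the second case it is integral.

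So we can find a tree of density at most $\Delta$. One of its branches at the root also has density at most $\Delta$; say it meets $j$ groups. This branch is a tree in $G$ rooted in $S\cup\{r\}$. It contains a far vertex, so its weight exceeds $\Delta$, and therefore $j\ge2$. Extend it to the $j$ leaders. The total weight is at most $2j\Delta\le4(j-1)\Delta$. ∎

## 3 Finding Hubs

In this section and the next, $H$ is any digraph with at most $n$ vertices and $\delta(H)\le\delta$, where $\delta=O(n)$.

Let $\mathcal P$ be a set of walks in $H$, called *pieces*. We assume that:

- $\mathcal P$ contains all one-vertex walks and is closed under contiguous subwalks;
- $\log|\mathcal P|=O(\log^2n)$;
- given vertices $u,v$ and a vertex set $Z$, we can find in polynomial time a piece from $u$ to $v$ that avoids $Z$, if there is one.

A *$\rho$-walk* is a concatenation of $\rho$ pieces, some possibly trivial. A *hub* is a union of pieces in which every vertex is reachable from one vertex, its *center*. Two subgraphs *meet* if they share a vertex.

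**THEOREM 3.1.** *For $0<\epsilon\le1/2$ there is a number $\kappa=(\delta\epsilon^{-1}\log n)^{O(1)}$ with the following property. Given nonnegative vertex weights $\mu$, we can find, in expected time polynomial in the input size and $1/\epsilon$, a list of hubs $Q$, a vertex set $X_Q\supseteq V(Q)$ for each hub, and a vertex set $U$, such that:*

1. *each hub is a union of at most $\kappa$ pieces;*
2. *each vertex lies in at most $\kappa$ of the sets $X_Q$;*
3. *each piece that ends in $U$ meets a hub, and if $Q$ is the earliest hub in the list that it meets, then all its vertices lie in $X_Q$;*
4. *$\mu(U)\ge(1-\epsilon)\mu(V(H))$.*

We call this output a *hub system*. To construct it, assume $\mu\ne0$ and place $\lceil n\mu(v)/\mu(V(H))\rceil$ *tokens* on each vertex $v$. There are $M\le2n$ tokens. Set

$$\lambda=\lceil\log(2n+1)\rceil,\qquad d=5\delta,\qquad b=\lceil32d\lambda/\epsilon\rceil,$$

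$$\theta=\frac1{2^{21}b\lambda^2d^2},\qquad t=\lceil\theta^{-1}\ln(n^3|\mathcal P|)\rceil .$$

An upper bound of the assumed size may be used for $|\mathcal P|$.

> **Algorithm HUBS**
>
> Initially $Z=\emptyset$, and every token is active and has counter 0.
>
> For $i=\lambda-1,\dots,0$, run the following *phase* with $m=2^i$ and $\rho=2i+1$.
>
> 1. For each vertex $u$, let $W(u)$ be the set of active tokens that $u$ reaches by a $(\rho+2)$-walk avoiding $Z$. These sets stay fixed during the phase.
> 2. While some vertex $c$ reaches at least $m$ active tokens by $\rho$-walks avoiding the current $Z$, perform a *step*:
>    - Choose a set $T$ of exactly $m$ such tokens, and one such walk to each. Call these walks the *tracks* of the step.
>    - Sample $t$ tracks uniformly with replacement. Their union is the next hub, with center $c$. Add its vertices to $Z$.
>    - Increase the counter of every active token in $W(c)$ by one. Deactivate the tokens whose counter reaches $b$.
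>
> Let $U$ be the set of vertices that still have an active token.

Each step adds its center to $Z$, so there are at most $n$ steps. We use three facts.

**(F1)** $|W(u)|<2m$ for all $u$. This is the stopping condition of the previous phase. In the first phase it follows from $M<2^\lambda$.

**(F2)** Each token lies in at most $b$ of the sets $T$, because $T\subseteq W(c)$.

**(F3)** With probability at least $1-n^{-2}$, in every step, every piece that avoids the hub of the step meets fewer than $\theta m$ of its tracks. This is the elementary form of the $\epsilon$-net bound [12]: the failure probability is at most $n|\mathcal P|e^{-\theta t}$.

The next lemma is the only place in the construction where $\delta$ is used. The idea of sampling paths that rarely cross in order to obtain a minor appears, for undirected graphs, in Biswal, Lee and Rao [2].

**LEMMA 3.1.** *If the event in (F3) holds, then each phase has fewer than $8dM/m$ steps.*

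*Proof.* Suppose not, and consider the first $N=\lceil8dM/m\rceil$ steps of the phase. Call them *rows*, and let $c_1,\dots,c_N$ be their centers.

*Discarding tracks.* A token is *crowded* if it lies in $W(c_j)$ for more than $16b$ rows $j$. By (F1) there are fewer than $mN/(8b)$ crowded tokens. By (F2) fewer than $mN/8$ tracks lead to them. Discard these tracks. Also discard, for each token, its track in the last row in which it has one. This removes at most $M\le mN/8$ more tracks, so at least $3mN/4$ are *kept*.

The end vertex of a kept track of row $j$ lies on a track of a later row, so it avoids the hub of row $j$. By (F3),

$$\text{this vertex lies on fewer than }\theta m\text{ tracks of row }j.\tag{1}$$

In particular $\theta m>1$.

*Counting crossings.* Fix a division of each track into $\rho$ pieces, and let $\pi$ be one of these pieces. We claim that $\pi$ meets kept tracks in at most $16b\rho$ rows.

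For each such row, choose a kept track, an index $s\le\rho$, and a position on $\pi$ at which $\pi$ meets the $s$-th piece of that track. Fix $s$. Among the tracks chosen with index $s$, let $P$ be one whose position on $\pi$ is last, and let $a$ be its token. From the center of any row with index $s$, we can follow its chosen track to $\pi$, then follow $\pi$ to $P$, and then follow $P$ to $a$. This uses
$$s+1+(\rho-s+1)=\rho+2$$
pieces, and all of them avoided $Z$ at the start of the phase. Hence $a\in W(c_j)$ for each such row $j$. Since $a$ is not crowded, there are at most $16b$ rows with index $s$. This proves the claim.

A *crossing* is a pair of kept tracks that lie in different rows and meet. Count each crossing at its later track. Each piece of that track avoids all earlier hubs, so by (F3) it meets fewer than $\theta m$ tracks in any earlier row. The number of crossings is therefore at most

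$$Nm\cdot\rho\cdot16b\rho\cdot\theta m.\tag{2}$$

*Sampling.* Put $p=d/m$ and $q=16p$. Both are less than 1, since $\theta m>1$. Select each token independently with probability $p$, and call a kept track *selected* if its token is selected. Independently, make each kept track a *core* track with probability $q$. Let $A_j$ be the set of vertices on the core tracks of row $j$.

A crossing is a *conflict* if each of its tracks is core or selected, except when both lead to the same token and neither is core. A given crossing is a conflict with probability at most $4q^2$. A row is *spoiled* if it is the later row of some conflict.

A selected track $P$ of row $j$ is *good* if:

- (a) row $j$ is not spoiled;
- (b) $A_j\ne\emptyset$, so that $P$ starts in $A_j$;
- (c) $P$ does not end in $A_j$;
- (d) the *tail* of $P$, meaning the part strictly after its last visit to $A_j$, meets no other selected track of row $j$.

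The expected number of selected tracks is between $3Nd/4$ and $Nd$. We show that each condition in turn eliminates at most $Nd/16$ of them in expectation.

For (a), condition on a given crossing being a conflict. This involves at most two tokens, so the later row still has at most $d+2\le2d$ selected tracks in expectation. By (2) and $\rho<2\lambda$, the loss is at most
$$16b\rho^2\theta Nm^2\cdot4q^2\cdot2d\le2^{17}b\lambda^2d^2\theta\cdot Nd=Nd/16.$$

For (b), a row with $z$ kept tracks loses $zp(1-q)^z\le p/q=1/16$ in expectation.

For (c), by (1) a selected track fails with probability at most $q\theta m=16d\theta\le1/16$.

For (d), traverse $P$ backwards and list the other kept tracks of row $j$ in order of first encounter, breaking ties in a fixed way. If (d) fails, some selected track in the list has no core track before it. The tracks of a row have distinct tokens. So, given that $P$ is selected, this has probability at most $\sum_{z\ge0}(1-q)^zp=1/16$.

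Thus the expected number of good tracks is at least $Nd/2$.

*The minor.* As out-sets, take the nonempty sets $A_j$ of unspoiled rows. Each is a union of walks from $c_j$. For each token that has a good track, take as an in-set the union of the tails of its good tracks. These tails all end at the same vertex.

There is no conflict between two unspoiled rows. Hence the out-sets are disjoint, and each tail avoids the out-sets of the other rows. A tail avoids the out-set of its own row by definition. Tails to different tokens are disjoint, by (d) within a row and by the absence of conflicts across rows. So we have a one-way minor, and different good tracks give different links.

The expected number of sets is at most $N+pM\le2N$. Taking expectations in Definition 1.1 gives $Nd/2\le2\delta N$. This contradicts $d=5\delta$. ∎

*Proof of Theorem 3.1.* Let $Z_Q$ be the set $Z$ just before hub $Q$ is created. Put $X_Q=X_Q^-\cup X_Q^+$, where:

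- $v\in X_Q^-$ if a piece avoiding $Z_Q$ leads from $v$ to a vertex of $Q$;
- $v\in X_Q^+$ if a piece avoiding $Z_Q$ leads from a vertex of $Q$ to $v$, and a piece avoiding $Z_Q$ leads from $v$ to $U$.

Set $\sigma=2tb\lambda$ and $\kappa=b+3\sigma$. Clearly $V(Q)\subseteq X_Q$. Property 1 holds because $t\rho\le\kappa$.

The last phase has $m=1$, so at the end $U\subseteq Z$. Hence a piece ending in $U$ meets a hub. If $Q$ is the earliest one, the piece avoids $Z_Q$, and each of its vertices lies in $X_Q^-$ or $X_Q^+$. This is property 3.

In the event of (F3), Lemma 3.1 and (F1) show that the counters increase by at most $\lambda\cdot16dM\le32d\lambda n$ in total. So at most $\epsilon n$ tokens are deactivated. All tokens outside $U$ are among them, which gives property 4.

For property 2, fix $v$. If $v$ lies in some $X_Q^+$, consider the last such hub. It provides a piece from $v$ to a token $a$ that is never deactivated, and this piece avoids $Z_Q$ for every $Q$ with $v\in X_Q^+$. The center of each such $Q$ therefore reaches $a$ through $v$ by a $(\rho+2)$-walk avoiding $Z_Q$. So the step of $Q$ increased the counter of $a$. Thus $v$ lies in fewer than $b$ sets $X_Q^+$.

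If $v\in X_Q^-$, then $v$ reaches the token of a sampled track by a $(\rho+1)$-walk avoiding $Z_Q$, so that token lies in $W(v)$. Given the past, this has probability at most $t|T\cap W(v)|/m$. By (F1) and (F2), these bounds sum to at most $2tb$ in each phase, and to at most $\sigma$ overall. The number $Y$ of sets $X_Q^-$ containing $v$ therefore satisfies $\mathbb E[2^Y]\le e^\sigma$. Hence $\Pr[Y\ge3\sigma]\le2^{-\sigma}\le n^{-3}$.

All four properties thus hold with probability at least $1-2n^{-2}$. Properties 1 and 3 always hold, and the other two can be checked. We repeat the algorithm until they hold. ∎

The standard reweighting argument (see Clarkson [6]) removes the need to know $\mu$.

**LEMMA 3.2.** *We can find $J=\lceil\epsilon^{-1}\log n\rceil$ hub systems such that, for every multiset of vertices, one of the sets $U$ contains at least a $1-3\epsilon$ fraction of the multiset.*

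*Proof.* Start with $\mu=1$. After each application of Theorem 3.1, double the weights outside $U$. The final total weight is at most $n(1+\epsilon)^J$. So each vertex is outside $U$ at most $\log n+J\log(1+\epsilon)\le3\epsilon J$ times. Now average over the multiset. ∎

## 4 Finding Low Density Trees

Consider a group instance on $H$ with root $r$ and at most $k\le n$ groups. We assume that no group is at distance 0 from $r$, since otherwise a single path has density 0.

**DEFINITION 4.1.** An *unfolding* is a weighted out-tree $\mathcal T$ with a set $R_\nu\subseteq V(H)$ at each node $\nu$, where the root has the set $\{r\}$. Each edge $(\nu,\nu')$ comes with a subgraph of $H$, of no greater weight than the edge, in which every vertex of $R_{\nu'}$ is reachable from $R_\nu$. A node belongs to a group if its set meets that group.

A rooted subtree of $\mathcal T$ gives a tree in $H$ of no greater density. By Theorem 2.1, it is enough to build a shallow unfolding of polynomial size that has a fractional solution of low density.

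**THEOREM 4.1.** *Let $\Gamma=\delta\log n$. In expected polynomial time we can find a tree whose density is at most $\Gamma^{O(1)}2^{O(\sqrt{\log k\log\Gamma})}$ times the minimum fractional density.*

*Proof.* Take an optimal fractional solution $x$, with flow $f_P$ on path $P$. Scale the solution and the weights so that its total flow and its cost are both 1. Since $\sum_Pf_Pw(P)\le k$, paths of weight at most $2k$ carry at least half of the flow. Drop the other paths.

Let $\kappa$ be as in Theorem 3.1 with $\epsilon=1/2$. For an integer $L\ge1$ to be chosen, put $\Lambda=\lceil(2k)^{1/L}\rceil$ and $\Delta_j=\Lambda^{L-j}$.

We build $\mathcal T$ from the top. A node $\nu$ at depth $j\le L$ holds a family $\mathcal F_\nu$ of suffixes of flow paths, with their original flow values and groups. Each starts in $R_\nu$ and has weight at most $\Delta_j$. The root holds all remaining paths. Let $C_\nu$ be the sum of $w(e)x_e$ over the edges used by $\mathcal F_\nu$.

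Suppose $j<L$. The paths of weight at most $\Delta_{j+1}$ go to a child with the same set $R_\nu$, joined by an edge of weight 0. For each other path $P\in\mathcal F_\nu$, let $P'$ be its longest suffix of weight at most $\Delta_{j+1}$. Apply Theorem 3.1 to the union of the paths $P'$. The pieces are their subpaths, and $\mu(v)$ is their flow ending at $v$. Drop the paths that end outside $U$, which loses at most half of the flow.

Assign each remaining path $P$ to the earliest hub $Q$ that $P'$ meets. Create a child with set $V(Q)$, and give it the suffix of each assigned $P'$ starting at a vertex of $Q$. The center of $Q$ lies on a path of $\mathcal F_\nu$. So the edge to this child can be given weight
$$\Delta_j+\kappa\Delta_{j+1}=(\Lambda+\kappa)\Delta_{j+1}.$$
By properties 2 and 3, the values $C_{\nu'}$ of the children of $\nu$ sum to at most $(\kappa+1)C_\nu$.

At depth $L$, give each path its own leaf, whose set is its last vertex, joined by an edge of weight 1. We only create nodes that receive a path, and each flow path is held by at most one node at each depth. So $\mathcal T$ has polynomial size.

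Route each surviving flow to its leaf. The total flow is at least $2^{-L-1}$, and the leaf edges cost at most 1. The edge from $\nu$ to the child for $Q$ needs capacity at most $y_Q$, the largest flow of any one group assigned to $Q$.

For a path $P$ assigned to $Q$, the suffix $P'$ together with its preceding edge has weight more than $\Delta_{j+1}$. All these edges end in $X_Q$. The flow of a single group respects $x$, so
$$y_Q\Delta_{j+1}\le\sum_{\substack{e\text{ used by }\mathcal F_\nu\\ e\text{ ends in }X_Q}}w(e)x_e .$$
Summing over $Q$ gives $\sum_Qy_Q\Delta_{j+1}\le\kappa C_\nu$. The total cost in $\mathcal T$ is therefore at most
$$1+\sum_{j<L}(\Lambda+\kappa)\kappa(\kappa+1)^j\le(\Lambda+\kappa)(\kappa+1)^L.$$

Theorem 2.1 now gives a tree of density $O(L)(\Lambda+\kappa)(2\kappa+2)^L$. Choose $L=\lceil\sqrt{\log(2k)/\log\kappa}\,\rceil$. ∎

The losses above multiply because one fractional edge may be copied to several children. An integral tree can instead be split into edge-disjoint parts, and then the losses add. The next construction uses this. Its treatment of the guess $\gamma$ follows Friggstad and Mousavi [9], and the use of the recursion tree as an embedding follows Chekuri et al. [5].

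**THEOREM 4.2.** *In expected polynomial time we can find a tree whose density is at most $(\delta\log n)^{O(1)}$ times the minimum density of a tree.*

*Proof.* Fix a shortest path for each ordered pair of vertices that has one, and call the subpaths of these paths *segments*. There are at most $n^4$ segments.

Let $T^*$ be a tree of minimum density. For each group that it meets, put one *mark* on a vertex of $T^*$ in that group. Zelikovsky's height reduction, in the corrected form of [13], says that the metric closure contains a tree of depth at most $\ell$ that reaches all marks and has weight $O(\ell k^{1/\ell})w(T^*)$. Take $\ell=\lceil\log2k\rceil$ and replace each edge of that tree by a copy of its fixed shortest path.

We obtain an out-tree $T$ of weight $O(\log k)w(T^*)$ whose nodes are labeled by vertices of $H$. Labels may repeat. Every downward path of $T$ spells a concatenation of at most $\ell$ segments. Since $T$ has polynomially many edges, we can guess $\gamma_0\in[w(T),2w(T)]$ among the numbers $2^iw(e)$ with $0\le i=O(\log n)$.

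Put $h=\lceil\log k\rceil+\lceil\log n\rceil+1$ and $\epsilon=1/(6h)$. Take $\kappa$ and $J$ from Section 3, and put $\omega=\kappa\ell+1$. Call the following procedure at the root node with $X=V(H)$ and $\gamma=\gamma_0$.

> **Algorithm UNFOLD$(\nu,X,\gamma)$**
>
> 1. Delete from $X$ the vertices whose distance from $R_\nu$ in $H$ exceeds $\gamma$. If $X$ is empty, stop.
> 2. If $\gamma\le\gamma_0/k$, add for each $v\in X$ a leaf with set $\{v\}$ and edge weight $\gamma$, and stop.
> 3. Apply Lemma 3.2 to $H[X]$. The pieces are the concatenations of $\ell$ segments that lie in $X$ and have weight at most $\gamma$ each. Call a hub *large* if $|X_Q|>|X|/(4J\kappa)$, and *small* otherwise.
> 4. Add a child $\nu_0$ of $\nu$ with set $R_\nu$ and edge weight 0. Call UNFOLD$(\nu_0,X,\gamma/2)$.
> 5. Add a child $\nu_1$ of $\nu$ with edge weight $4J^2\kappa^2\omega\gamma$. Its set consists of $R_\nu$ and the vertices of all large hubs. Call UNFOLD$(\nu_1,X,\gamma/2)$.
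> 6. For each small hub $Q$, add a child $\nu_Q$ of $\nu_1$ with set $V(Q)$ and edge weight $\omega\gamma$. Call UNFOLD$(\nu_Q,X_Q,\gamma)$.

A hub, together with a path to its center from $R_\nu$, has weight at most $\omega\gamma$. Over all $J$ systems we have $\sum_Q|X_Q|\le J\kappa|X|$, so there are at most $4J^2\kappa^2$ large hubs. Hence the result is an unfolding.

The recursion has depth at most $h$. The small hubs satisfy $\sum_Q|X_Q|^2\le|X|^2/4$. Suppose $j$ halvings of $\gamma$ remain before step 2 applies. By induction there are at most $4^j|X|^2$ calls, since for $j\ge1$,
$$1+2\cdot4^{j-1}|X|^2+4^j|X|^2/4\le4^j|X|^2 .$$
So $\mathcal T$ has polynomial size and depth $O(\log n)$.

It remains to exhibit a subtree of $\mathcal T$ of low density. We pass parts of $T$ down the recursion, starting with $T$ itself. A call $(\nu,X,\gamma)$ receives a collection $\mathcal F$ of edge-disjoint subtrees of $T$. Each has weight at most $\gamma$, has all its labels in $X$, and has its root label in $R_\nu$. Each mark not yet served or abandoned is carried by one subtree that contains it.

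Step 1 deletes none of these labels. If step 2 applies, we serve each mark by a leaf. Over all calls this costs at most $\gamma_0$. Otherwise, if every subtree has weight at most $\gamma/2$, we pass $\mathcal F$ to $\nu_0$.

In the remaining case $w(\mathcal F)>\gamma/2$. We buy the edge to $\nu_1$, at cost at most $8J^2\kappa^2\omega\,w(\mathcal F)$. This serves the marks whose labels are in $R_{\nu_1}$. Delete each edge of $\mathcal F$ that ends at a label in $R_{\nu_1}$, and split the remaining trees at their roots so that each root has exactly one child. Each resulting tree has its root label, and no other label, in $R_{\nu_1}$. Pass those of weight at most $\gamma/2$ to the call at $\nu_1$.

Let $T'$ be one of the others, and let $u$ be the child of its root. Every downward path from $u$ spells a piece that avoids all large hubs. Choose a hub system whose set $U$ contains the labels of at least a $1-3\epsilon$ fraction of the marks of $T'$, and abandon the other marks. Assign each remaining mark to the earliest hub $Q$ of this system that is met by the path from $u$ to the mark. Then $Q$ is small, and the labels of that path lie in $X_Q$.

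In particular the label of $u$ lies in $X_Q$, so at most $\kappa$ hubs are used for $T'$. We buy the edges to their nodes $\nu_Q$, at cost at most $\kappa\omega\gamma\le2\kappa\omega\,w(T')$.

For a mark assigned to $Q$, keep the part of its path that starts at the last node with a label in $Q$. Parts kept for different hubs share no node. If they did, both hubs would meet the path from $u$ to the shared node, so the paths to both marks would meet both hubs, and neither mark could have been assigned to the later hub. Pass the components of the union of the parts for $Q$ to the call at $\nu_Q$. They satisfy the conditions required there.

At each depth of the recursion, the subtrees passed down are edge-disjoint. The total cost is therefore $O(hJ^2\kappa^2\omega)\,w(T)$. At most a $3\epsilon h=1/2$ fraction of the marks is abandoned. So $\mathcal T$ has a subtree whose density is at most $(\delta\log n)^{O(1)}$ times that of $T^*$, and Theorem 2.1 completes the proof. ∎

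**THEOREM 4.3.** *Consider any directed Steiner tree instance with Steiner subgraph $H$, and let $\Gamma=\delta(H)\log n$.*

*(a) The integrality gap of the flow LP is at most $\Gamma^{O(1)}2^{O(\sqrt{\log k\log\Gamma})}$, and hence at most $2^{O(\sqrt{\log n\log\Gamma})}$.*

*(b) A randomized polynomial time algorithm finds a $\Gamma^{O(1)}$-approximate solution with high probability. It need not be given $\delta(H)$.*

*Proof.* Combine Lemma 2.1 with Theorems 4.1 and 4.2. For (b), try each of the $O(n)$ possible values of $\delta(H)$, abort any run that fails or exceeds a suitable polynomial time bound, and return the lightest feasible solution found. ∎

## 5 Integrality Gap

We use the five-level pattern of Zosin and Khuller [20], with the condition on it isolated by Li and Laekhanukit [17, Lemma 3.1].

**DEFINITION 5.1.** A *gadget* consists of a bipartite digraph with edges from $A$ to $B$, a set $K$ of terminals, subsets $J_a,K_b\subseteq K$ for $a\in A$ and $b\in B$, and a number $\beta>0$, such that $|K_b\setminus J_a|\le\beta$ for every edge $(a,b)$. Its instance has four levels of edges:

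1. from $r$ to each $a\in A$, of weight $|J_a|$;
2. the edges $(a,b)$, of weight 0;
3. from each $b\in B$ to a new vertex $b'$, of weight $\beta$;
4. from $b'$ to each terminal in $K_b$, of weight 0.

It is an *$(\eta,\xi)$-gadget* if the flow LP of this instance has a solution that spends at most $\eta|K|$ on level 1 and at most $\xi|K|$ on level 3.

When $\eta$ is small, the saving $\xi$ can be multiplied by recursion. Let $I_0$ consist of an edge of weight 1 from the root, followed by an edge of weight 0 to a single terminal.

For $L\ge1$, the instance $I_L$ has terminal set $K^L=K\times K^{L-1}$. Take levels 1 and 2 of the gadget, with weights multiplied by $|K|^{L-1}$. Make each $b\in B$ the root of its own copy of the non-terminal part of $I_{L-1}$, with weights multiplied by $\beta$. Wherever $I_{L-1}$ has an edge to a terminal $i'$, the copy at $b$ has edges of weight 0 to all terminals $(i,i')$ with $i\in K_b$. Then $I_L$ has at most $3(1+|A|+|B|+|K|)^L$ vertices.

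**LEMMA 5.1.** *For an $(\eta,\xi)$-gadget with $\xi\le1$, the flow LP of $I_L$ has value at most $(L\eta+\xi^L)|K|^L$.*

*Proof.* Use the gadget solution $x$ on the top two levels. In the copy at $b$, use the solution of $I_{L-1}$ scaled by $x_{bb'}$. Terminal $(i,i')$ follows the flow of $i$ to $B$, and then the appropriately scaled flow of $i'$ in each copy. If $z_L$ is the cost divided by $|K|^L$, then $z_0=1$ and $z_L\le\eta+\xi z_{L-1}$. ∎

**LEMMA 5.2.** *A tree from the root of $I_L$ that reaches $j$ terminals has weight at least $j$.*

*Proof.* We use induction on $L$; the case $L=0$ is clear. For each $b\in B$ in the tree, let $a(b)$ be its parent. Let $Y_b$ be the set of terminals of $I_{L-1}$ that the part of the tree in the copy at $b$ can reach by a final edge. By induction that part has weight at least $\beta|Y_b|$.

Every terminal reached lies in $J_a\times K^{L-1}$ for some $a$ in the tree, or in $(K_b\setminus J_{a(b)})\times Y_b$ for some $b$ in the tree. The size of the first set is the weight of the edge $(r,a)$. The size of the second is at most $\beta|Y_b|$. ∎

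So the gap of $I_L$ is at least $1/(L\eta+\xi^L)$. We now give two gadgets.

**LEMMA 5.3.** *For each $m\ge1$ there is a $(1/m,1/2)$-gadget with $O(m^4)$ vertices in which $\{r\}\cup A\cup B$ induces a graph of treewidth at most two.*

*Proof.* Let $B$ be the set of cells of an $m^2\times m^2$ array. The terminals are its $2m^2$ rows and columns, and $K_b$ consists of the row and the column of $b$. Put $\beta=1$. Divide the columns into $m$ blocks of size $m$. The set $A$ has two kinds of vertices:

- for each block $C$, a vertex $a_C$ with $J_{a_C}=C$ and edges to all cells in the columns of $C$;
- for each row $i$ and block $C$, a vertex $a_{i,C}$ with $J_{a_{i,C}}=\{i\}$ and edges to the cells of row $i$ in the columns of $C$.

Each terminal sends flow $1/m^2$ through each of its $m^2$ cells. A row enters its cells through the vertices $a_C$, and a column enters its cells through the vertices $a_{i,C}$.

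The edges $(r,a_C)$ need capacity $1/m$. The edges $(r,a_{i,C})$ and $(b,b')$ need capacity $1/m^2$. Level 1 costs $m\cdot m/m+m^3/m^2=|K|/m$, and level 3 costs $m^4/m^2=|K|/2$.

For the treewidth, eliminate first the cells, then the vertices $a_{i,C}$, and then the vertices $a_C$, each time joining the neighbors of the eliminated vertex. A cell has the two neighbors $a_C$ and $a_{i,C}$. Next, $a_{i,C}$ has the two neighbors $r$ and $a_C$. Finally, $a_C$ has only the neighbor $r$. ∎

The second gadget is a product version of the set system in [17].

**LEMMA 5.4.** *For integers $\ell,R\ge1$ there is a gadget with $\eta=(128/R)^{\ell/4}$, $\xi=e^{-\ell/8}$, $|A|=|K|=(2R)^\ell$ and $|B|=R^{2\ell}$. The Steiner subgraph of each of its instances $I_L$ has $\delta\le2^\ell+1$.*

*Proof.* Let $A$ and $K$ be two copies of $(\{0,1\}\times[R])^\ell$, and let $B$ be the set of functions $b:[\ell]\times\{0,1\}\to[R]$. A tuple $((s_1,z_1),\dots,(s_\ell,z_\ell))$ *agrees* with $b$ if $b(j,s_j)=z_j$ for all $j$. The in-neighbors of $b$ are the $2^\ell$ tuples of $A$ that agree with it, and $K_b$ consists of the tuples of $K$ that agree with it.

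Let $J_a$ be the set of terminals equal to $a$ in at least $\ell/4$ coordinates. A union bound gives $|J_a|\le2^\ell(2R)^{-\ell/4}|K|$. For an edge $(a,b)$, a terminal of $K_b$ equals $a$ in a coordinate exactly when their bits there are equal. By Hoeffding's inequality [14] we may take $\beta=2^\ell e^{-\ell/8}$.

A terminal agrees with $R^\ell$ functions $b$. It sends flow $R^{-\ell}$ through each of them, entering from the in-neighbor $a$ whose bits are complementary to its own. The terminal and $a$ together determine $b$, so these paths are edge-disjoint. Thus capacity $R^{-\ell}$ on every edge suffices. Level 1 costs at most $4^\ell(2R)^{-\ell/4}|K|=\eta|K|$, and level 3 costs $R^\ell\beta=\xi|K|$.

To bound $\delta$, delete the terminals of $I_L$, and call the vertices outside the copies of $A$ *junctions*. All paths from $r$ to a given vertex visit the same junctions in the same order. Consider an in-set of a one-way minor. If it has no junction, it is a single vertex with one in-neighbor. Otherwise let $b$ be its highest junction. The in-set contains every junction between $b$ and its sink. So an outside vertex with an edge into it is one of the following:

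- one of the at most $2^\ell$ in-neighbors of $b$;
- the junction preceding $b$;
- a non-junction whose only in-neighbor lies in the in-set.

If a vertex of the last kind lies in an out-set, it must be the root of that out-set, and it determines the in-set. Hence there are at most $2^\ell+1$ links per in-set, plus one link per out-set. ∎

**THEOREM 5.1.** *For all sufficiently large $n$ and all integers $2\le\delta\le n$, there is an instance with at most $n$ vertices and $\delta(H)\le\delta$ whose integrality gap is $2^{\Omega(\sqrt{\log n\log\delta})}$. For $\delta=2$, the terminals are sinks and $G-S$ is acyclic with treewidth at most two.*

*Proof.* For $\delta=2$, use Lemma 5.3 with $m=4^L$. The gap of $I_L$ is at least $2^{L-1}$, and $I_L$ has $2^{O(L^2)}$ vertices. Its non-terminal part is formed by gluing graphs of treewidth at most two at single vertices. So this part has treewidth at most two, is planar, and has $\delta=2$. Take $L=\Theta(\sqrt{\log n})$.

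For $\delta\ge3$, use Lemma 5.4 with $R=128\cdot16^L$. Then $L\eta=L2^{-L\ell}\le e^{-L\ell/8}$. So the gap is at least $e^{L\ell/8}/2$, and there are $2^{O(L^2\ell)}$ vertices. Choose $\ell=\Theta(\log\delta)$ small enough that $2^\ell+1\le\delta$ and that the instance for $L=1$ has at most $n$ vertices. Then take $L=\Theta(\sqrt{\log n/\ell})$. ∎

**Remark:** In the first construction $G-S$ has depth $D=2L+1$. By Lemmas 5.1 and 5.2, the factor $O(D)$ of Theorem 2.1 becomes $2^{\Omega(D)}$ when trees are replaced by graphs of treewidth two.

Finally, we show that any dense one-way minor can imitate a gadget.

**THEOREM 5.2.** *There is a constant $c>0$ such that, for every digraph $H$, some instance with Steiner subgraph $H^+$ and at most $\delta(H)$ terminals has integrality gap $\Omega(\delta(H)^c)$.*

*Proof.* We may assume that $\delta=\delta(H)$ is large. Take a one-way minor with more than $\delta-1$ times as many links as sets, and repeatedly delete sets with fewer than $\delta$ links. This leaves a nonempty minor in which each set $v$ has $\deg(v)\ge\delta$ links. Let $M$ be its number of links. The neighbors of a set have disjoint sets of links, so $\deg(v)\le M/\delta$ for all $v$.

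Take the gadget of Lemma 5.4 with $R=2048$, so that $\eta+\xi\le2e^{-\ell/8}$. Let $N=|A||B|=2^{O(\ell)}$, and choose $\ell$ as large as possible subject to $32N^3\le\delta$. Independently, color each out-set by a uniform element of $A$ and each in-set by a uniform element of $B$. Build an instance on $H^+$ with terminal set $K$ as follows.

- Join $r$ to the root of each out-set of color $a$ by an edge of weight $|J_a|$.
- Give weight 0 to the edges of the branchings. Also give weight 0 to one edge for each link whose colors form an edge of the gadget.
- Give weight $\beta$ to the pendant edge at the sink of each in-set. If the in-set has color $b$, join the end of this edge to the terminals of $K_b$ at weight 0.
- Give all other edges of $H^+$ weight $|K|$.

Every Steiner tree has weight at least $|K|$. This is clear if it uses an edge of the last kind. Otherwise each pendant edge that it uses, at an in-set of color $b$ say, is reached through an out-set whose color $a$ is an in-neighbor of $b$. The root edge pays for $J_a$, and the pendant edge pays for $K_b\setminus J_a$.

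Let $M_{ab}$ be the number of links with colors $(a,b)$. Its mean is $M/N$, and its variance is at most $\sum_v\deg(v)^2\le2M^2/\delta$. By Chebyshev's inequality, with probability at least $1-8N^3/\delta\ge3/4$ we have $M_{ab}\ge M/(2N)$ for all $a,b$.

In that event, take the gadget solution $x$ and spread each terminal's flow on $(a,b)$ evenly over the $M_{ab}$ links with those colors. Let $\phi(v)$ be the largest number of neighbors of $v$ that share a color. The root edge of an out-set $v$ of color $a(v)$ needs capacity at most $(2N/M)\phi(v)x_{r,a(v)}$, and similarly for the pendant edges. So the LP value is at most
$$\Phi=\frac{2N}M\Big(\sum_{\text{out-sets }v}\phi(v)\,|J_{a(v)}|\,x_{r,a(v)}+\sum_{\text{in-sets }v}\phi(v)\,\beta\,x_{b(v),b(v)'}\Big).$$

For an out-set $v$, the variances of the color counts among its neighbors sum to at most $\deg(v)$. Hence
$$\mathbb E\,\phi(v)\le\deg(v)/|B|+\sqrt{\deg(v)}\le2\deg(v)/|B|.$$
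The same holds for in-sets with $|A|$ in place of $|B|$. Since $\phi(v)$ is independent of the color of $v$, we get $\mathbb E\,\Phi\le4(\eta+\xi)|K|$.

By Markov's inequality, $\Phi\le8(\eta+\xi)|K|$ with probability at least $1/2$. So some coloring satisfies both events. Its instance has gap at least $e^{\ell/8}/16=\Omega(\delta^c)$. ∎

**COROLLARY 5.1.** *Let $\mathcal H$ be a class of digraphs closed under $H\mapsto H^+$. The flow LP has integrality gap $n^{o(1)}$ on the instances with Steiner subgraph in $\mathcal H$ if and only if $\delta(H)=|V(H)|^{o(1)}$ for $H\in\mathcal H$.*

*Proof.* Apply Theorem 4.3(a) in one direction. In the other, apply Theorem 5.2, whose instance has $O(|V(H)|)$ vertices. ∎

**Comment:** For constant $\delta$, the exponents in Theorems 4.3(a) and 5.1 differ by a factor $O(\sqrt{\log\log n})$, and we do not know which is right. The exponent in the ratio of Theorem 4.3(b) is large, and we have not tried to optimize it. On planar instances the ratios of [5, 9] remain better.
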